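# CONVEX CORNERS AND THE METHOD OF TRANSFORMATION OF THE OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eydeland's method minimizes $\Phi=\sum_{i=1}^m f_i$ on a convex set by minimizing a sequence of sums $\sum c_i g(f_i(x))$, $c_i>0$, with $g$ convex or concave. We ask which increasing functions $g$ can be used at all. We assume that $f_i$ and $g(f_i)$ are convex, that $0\le f_i\le1$, that $g$ is continuous with $\ln g'$ of bounded variation on each interval $[a,1]$, $a>0$, and that the weighted problems are solved exactly. We prove that a deterministic procedure can reach every accuracy $\varepsilon m$ in a number of steps independent of $m$ if and only if $g'$ has no upward jump.

If there is no such jump and $\ln g'$ has bounded variation on all of $[0,1]$, an explicit procedure has error $O(m/\sqrt k)$ after $k$ steps. The error is $O(m/k)$ if also the decreasing part of $\ln g'$ is Lipschitz. Neither order can be improved in general.

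AMS Subject Classifications: 90C25, 65K05, 90C60

Key Words: Transformation of the objective function, reweighting, conditional gradient method, oracle complexity

## SIGNIFICANCE AND EXPLANATION

Reweighting methods reduce a minimization problem to a series of simpler ones, such as weighted least squares problems. Their analysis usually needs the simpler function to lie on one side of the given one, or to differ from it smoothly. For sums of convex terms we describe a procedure which needs neither property. We also identify the feature of the transformation which forces the number of steps of every deterministic procedure to grow with the number of terms.

---

**1.** Let $D\subset R^n$ be convex. We consider the problem of minimizing

$$\Phi(x)=\sum_{i=1}^m f_i(x),\qquad x\in D, \tag{1}$$

where the $f_i$ are continuous convex functions with values in $[0,1]$. We are given continuous strictly increasing functions $g_i$ for which the compositions $g_i(f_i(x))$ are convex. We assume that for any positive $c_1,\dots,c_m$ there exists, and we can find, a point

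$$\xi\in\operatorname{Arg}\min_{x\in D}\sum_{i=1}^m c_i\,g_i(f_i(x)). \tag{2}$$

Eydeland [6] asked whether such points can be used to solve (1), and gave two procedures with $c_i=1/g_i'(f_i(x^k))$. For convex $C^1$ functions $g_i$ he takes $x^{k+1}=\xi$, and obtains the rate $O(1/k)$ under further hypotheses. For concave $C^2$ functions he moves part of the way towards $\xi$.

In present terms these are a majorization method and a conditional gradient method [7]. Both kinds have since been studied extensively; see [2], [11] and [9], [10] respectively. Those results use a majorizing model with a smoothness bound, or a linear model. We have not found a treatment of the following question: *for which transformations can (1) be solved by means of (2) in a number of steps independent of the size of the problem?*

To make this precise, we call one use of (2) a *step*. A *procedure* knows the functions $f_i$, $g_i$ and a point $x^0\in D$, and has access to $D$ only through steps. If the minimizer in (2) is not unique, any one may be returned. The procedure ends by naming a convex combination $x$ of $x^0$ and the points received. No other point is known to be feasible, since the convex hull of these points could have given the same answers as $D$. The *error* is $\Phi(x)-\inf_D\Phi$. As $0\le\Phi\le m$, we compare it with $m$.

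We say that $g$ has a *convex corner* at an interior point $\alpha$ if $g'_-(\alpha)<g'_+(\alpha)$. Under a regularity condition on $g$, convex corners turn out to be the only obstruction for deterministic procedures.

In Section 2 we show that the regularity condition is largely automatic, and we factor $g$. Section 3 contains the procedure and its rate. In Section 4 we allow $g'$ to degenerate at zero. Section 5 gives the lower bound and the characterization. In Section 6 we show that the rates are sharp in general, and that the direct combination of Eydeland's two procedures is slower. Superscripts $k$ and $j$ are indices.

**2.** We call $g$ *regular* on $[a,b]\subset[0,1]$ if it is absolutely continuous there and $\ln g'$ agrees almost everywhere with a function of bounded variation. We then use the Jordan decomposition

$$\ln g'_+=P-N .$$

Here $P$ and $N$ are nondecreasing, right-continuous, and continuous at $a$ and $b$. The measures $dP$ and $dN$ are mutually singular, and $N(a)=0$. The total variation is $V=P(b)-P(a)+N(b)$. The convex corners of $g$ are exactly the jumps of $P$. Put

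$$\psi(\alpha)=\int_a^\alpha e^{-N(s)}ds,\qquad H=\psi^{-1},\qquad G=g(H),\qquad Q=P(H). \tag{3}$$

The last three functions are defined on $J=[0,\psi(b)]\subset[0,1]$. Since $H'_+=e^{N(H)}$ and $G'_+=e^{Q}$, both $H$ and $G$ are convex and increasing. If $g$ has no convex corner, then $Q$ is continuous and $G\in C^1(J)$.

**Lemma 1.** *Let $g$ be continuous and strictly increasing, and let $f$ and $g(f)$ be continuous convex functions on $D$.*

*A) The function $g$ is regular on every compact interval in the interior of $f(D)$.*

*B) If $g$ is regular on $[a,b]\supset f(D)$, then $v=\psi(f)$ is convex.*

*Proof.* Consider a segment in $D$, with parameter $t$, on which $f$ is strictly increasing. Let $I$ be the interior of the range of $f$ on this segment, and let $t(\alpha)$ be the inverse function. Denote by $\rho(\alpha)$ and $\sigma(\alpha)$ the right derivatives of $f$ and $g(f)$ at $t(\alpha)$. They are positive, nondecreasing and right-continuous on $I$. The function $g$ is the composition of $g(f)$ with the concave function $t(\alpha)$. It is therefore locally Lipschitz on $I$, and

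$$\ln g'_+=\ln\sigma-\ln\rho .$$

Every compact interval in the interior of $f(D)$ lies in some such $I$. This proves A).

By the minimality of the Jordan decomposition, $d\ln\rho\ge dN$ on $I$. Hence the right derivative $\rho e^{-N}$ of $v$ is nondecreasing along the segment. An arbitrary segment consists of at most three parts, on which $f$ is in turn strictly decreasing, constant and strictly increasing. The continuous function $v$ has the same monotonicity and is convex on each part. It is therefore convex on the whole segment. ∎

Thus $f=H(v)$ and $g(f)=G(v)$ are convex transforms of one convex function. The idea of such a common representation goes back to Debreu [5]. Formula (3) supplies one which depends on $g$ alone.

**3.** In this section we assume that

$$f_i(D)\subset[a,b],\qquad g_i\text{ is regular on }[a,b]\text{ and has no convex corner},\qquad i=1,\dots,m. \tag{4}$$

The objects of Section 2 now carry the index $i$. We extend $H_i$ affinely beyond the ends of $J_i$, keeping its one-sided slopes. Then $1\le H_i'\le e^{N_i(b)}$. Let

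$$\omega_i(\tau)=\sup_u\,[H'_{i+}(u+\tau)-H'_{i+}(u-\tau)],\qquad \gamma_k=\frac2{k+2},\qquad \tau_k=\frac1{\sqrt{k+1}} .$$

The procedure starts from any $x^0\in D$ and from $\lambda_i^0=P_i(b)$. For $k=0,1,\dots$ it computes

$$
\begin{aligned}
p_i^k&=\big[H_i(v_i(x^k)+\tau_k)-H_i(v_i(x^k)-\tau_k)\big]/(2\tau_k),\\
\xi^k&\in\operatorname{Arg}\min_{x\in D}\sum_{i=1}^m p_i^k e^{-\lambda_i^k}g_i(f_i(x)),\\
q_i^k&=p_i^k\exp\big(Q_i(v_i(\xi^k))-\lambda_i^k\big),\\
\lambda_i^{k+1}&=\lambda_i^k+e^{-V_i}(q_i^k-p_i^k),\\
x^{k+1}&=x^k+\gamma_k(\xi^k-x^k).
\end{aligned}\tag{5}
$$

Eydeland's weight is $1/g'=e^Ne^{-P}$, and (5) treats its two factors differently. The first is smoothed and evaluated at the average $x^k$. The second follows the answers $\xi^k$, with damping.

**Theorem 2.** *Under the conditions (4), for every $k\ge1$,*

$$\Phi(x^k)-\inf_D\Phi\le\sum_{i=1}^m\left[\frac{2V_ie^{V_i}}{k+1}+\frac{3\,\omega_i(1/\sqrt k)}{\sqrt k}\right]. \tag{6}$$

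We always have $\omega_i\le e^{V_i}$, so the $i$-th term is $O(1/\sqrt k)$. If $N_i$ has Lipschitz constant $L$, then $\omega_i(\tau)\le2Le^{2V_i}\tau$, and the term is $O(1/k)$. If $g_i$ is convex, then $\omega_i=0$. The modulus of continuity of $P_i$ does not enter (6).

The proof rests on a lemma about a single term.

**Lemma 3.** *Let $Q$ be continuous and $u^*\in J$. For $\lambda\in[P(a),P(b)]$ put*

$$B(\lambda)=\max_{w\in J}\int_{u^*}^w(\lambda-Q(s))\,ds .$$

*Then $0\le B\le V$, and $B$ is nonincreasing for $\lambda\le Q(u^*)$. Further, let $u\in J$, $0<p\le e^{N(b)}$, $q=pe^{Q(u)-\lambda}$ and $\lambda'=\lambda+e^{-V}(q-p)$. Then $\lambda'$ lies between $\lambda$ and $Q(u)$, and*

$$(q-p)(u^*-u)\le e^V\,[B(\lambda)-B(\lambda')].$$

*Proof.* The function $B$ is convex and non-negative, and it vanishes at $Q(u^*)$. Also $|\lambda-Q|\le V$, and $J$ has length at most one. This gives the first assertions.

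By the mean value theorem, $e^{Q(u)-\lambda}-1=\vartheta\,(Q(u)-\lambda)$ with $0<\vartheta\le e^{P(b)-P(a)}$. Since $e^{-V}p\,\vartheta\le1$, the number $\lambda'$ lies between $\lambda$ and $Q(u)$.

By continuity there is $u'\in J$ with $Q(u')=\lambda'$. We can take $u'\le u$ if $\lambda\le Q(u)$, and $u'\ge u$ otherwise. In both cases $(\lambda-\lambda')(u'-u)\ge0$. The maximum defining $B(\lambda')$ is attained at $u'$. Therefore

$$B(\lambda)-B(\lambda')\ge(\lambda-\lambda')(u'-u^*)\ge(\lambda-\lambda')(u-u^*)=e^{-V}(q-p)(u^*-u).\qquad∎$$

*Proof of Theorem 2.* Fix $x\in D$, and put $u_i^*=v_i(x)$ and $c_i^k=p_i^ke^{-\lambda_i^k}$. Compare $\xi^k$ with $\xi^k+t(x-\xi^k)$, $0<t\le1$. By Lemma 1 and the monotonicity of $G_i$,

$$\sum c_i^kG_i(v_i(\xi^k))\le\sum c_i^kG_i\big(v_i(\xi^k)+t(u_i^*-v_i(\xi^k))\big).$$

Since $G_i\in C^1$ and $c_i^kG_i'(v_i(\xi^k))=q_i^k$, differentiation at $t=0$ gives

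$$\sum q_i^k\,(u_i^*-v_i(\xi^k))\ge0. \tag{7}$$

By Lemma 3 and induction, $\lambda_i^k\in[P_i(a),P_i(b)]$. Put $B^k=\sum e^{V_i}B_i(\lambda_i^k)$, so that $0\le B^k\le\sum V_ie^{V_i}$. From (7) and Lemma 3,

$$\sum p_i^k\,(v_i(\xi^k)-u_i^*)\le\sum(q_i^k-p_i^k)(u_i^*-v_i(\xi^k))\le B^k-B^{k+1}. \tag{8}$$

Thus $\xi^k$ minimizes $\sum p_i^kv_i$ up to errors which telescope, however the $p_i^k$ vary.

Now introduce the increasing convex functions

$$H_{i,\tau}(u)=\frac12\int_{-1}^1H_i(u+\tau s)\,ds .$$

The quantity $H_i(u+r)+H_i(u-r)-2H_i(u)$ is nondecreasing in $r\ge0$, and for $r\le\tau$ it lies in $[0,r\omega_i(\tau)]$. Hence $H_{i,\tau}$ is nondecreasing in $\tau$, and

$$H_i\le H_{i,\tau}\le H_i+\tau\omega_i(\tau)/4 .$$

The derivative of $H_{i,\tau}$ has Lipschitz constant $\omega_i(\tau)/(2\tau)$, and $p_i^k=H'_{i,\tau_k}(v_i(x^k))$. Write $\omega=\sum\omega_i$ and

$$\mu^k=\sum H_{i,\tau_k}(v_i(x^k))-\sum H_i(u_i^*).$$

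Using $\tau_{k+1}\le\tau_k$, the convexity of $v_i$, and $|v_i(\xi^k)-v_i(x^k)|\le1$, we obtain

$$\mu^{k+1}\le\mu^k+\gamma_k\sum p_i^k\,(v_i(\xi^k)-v_i(x^k))+\frac{\gamma_k^2\,\omega(\tau_k)}{4\tau_k}.$$

By the convexity of $H_{i,\tau_k}$,

$$\sum p_i^k\,(u_i^*-v_i(x^k))\le-\mu^k+\tau_k\omega(\tau_k)/4 .$$

These two inequalities, together with (8) and $\gamma_k\le2\tau_k^2$, yield

$$\mu^{k+1}\le(1-\gamma_k)\mu^k+\gamma_k\Big[B^k-B^{k+1}+\tfrac34\tau_k\omega(\tau_k)\Big].$$

Multiply by $(k+1)(k+2)/2$ and sum over $k<K$. Summation by parts gives

$$\frac{K(K+1)}2\,\mu^K\le\sum_{k<K}B^k-KB^K+\frac34\sum_{k<K}\frac{\omega(\tau_k)}{\tau_k}. \tag{9}$$

The function $\omega$ is nondecreasing and subadditive. Hence $\omega(\tau_k)/\tau_k\le2\sqrt K\,\omega(1/\sqrt K)$ for $k<K$. So (9) bounds $\mu^K$ by the right side of (6) with $k=K$. Finally, $\Phi(x^K)-\Phi(x)\le\mu^K$, and $x$ was arbitrary. ∎

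*Remark.* The argument after (8) is the conditional gradient method with smoothing, as in Lan [10]. Replacing exact minimization by small regret is in the spirit of [1]. The potential $B$ is a Bregman distance, as in the analysis of proximal methods in [4]. For $g=\alpha^2$ the update of $\lambda$ is an exponential form of the damped reweighting of Straszak and Vishnoi [12].

**4.** The conditions (4) exclude $\alpha^2$ and $\sqrt\alpha$ when the terms can vanish. We now call $g$ *admissible* if it is continuous and strictly increasing on $[0,1]$ and regular on $[a,1]$ for every $a\in(0,1)$. Nothing is assumed about the behavior of $g'$ as $\alpha\to0$. In this section and the next, $g_1=\dots=g_m=g$.

**Theorem 4.** *Let $g$ be admissible and have no convex corner. For every $\varepsilon\in(0,1)$ there is a deterministic procedure whose error on every problem (1) is at most $3\varepsilon m$, and whose number of steps depends only on $g$ and $\varepsilon$.*

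*Proof.* For $0<a<\varepsilon$ form the objects of Section 2 on $[a,1]$. The number

$$C=e^{N(1)-P(\varepsilon)}=e^{N(1)-N(\varepsilon)}/g'_+(\varepsilon)$$

does not depend on $a$. Fix $a$ so small that $\delta=g(a)-g(0)$ satisfies $C\delta\le\varepsilon$. The functions $v_i=\psi(\max\{f_i,a\})$ are convex by Lemma 1.

We run (5) with these $v_i$, keeping the original $f_i$ in the minimization. After each update we replace $\lambda_i^{k+1}$ by $\max\{\lambda_i^{k+1},P(\varepsilon)\}$. Then $c_i^k\le C$ for all $i$ and $k$.

Fix $x\in D$, write $\xi=\xi^k$, and let $\phi_i(t)=g(f_i(\xi+t(x-\xi)))$. We claim that

$$\phi'_{i+}(0)\le G'(v_i(\xi))\,(v_i(x)-v_i(\xi))+\delta. \tag{10}$$

There are three cases.

A) Let $f_i(\xi)\ge a$. Then $\phi_i(t)\le G\big(v_i(\xi)+t(v_i(x)-v_i(\xi))\big)$, with equality at $t=0$. So (10) holds even without $\delta$.

B) Let $f_i(\xi)<a$ and $f_i(x)\le a$. Then $v_i(\xi)=v_i(x)=0$, and $\phi'_{i+}(0)\le\phi_i(1)-\phi_i(0)\le\delta$.

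C) Let $f_i(\xi)<a<f_i(x)$. Choose $t_0\in(0,1)$ with $\phi_i(t_0)=g(a)$. By convexity, $t_0\phi'_{i+}(0)\le\delta$. The computation of case A), applied at the point $\xi+t_0(x-\xi)$, gives

$$(1-t_0)\phi'_{i+}(0)\le(1-t_0)\phi'_{i+}(t_0)\le G'(0)\,v_i(x).$$

Adding the two inequalities, we obtain (10).

Put $u_i^*=\psi(\max\{f_i(x),\varepsilon\})\ge v_i(x)$. By the choice of $\xi$ we have $\sum c_i^k\phi'_{i+}(0)\ge0$. So (10) shows that (7) holds with $-\varepsilon m$ in place of $0$. Since $P(\varepsilon)\le Q(u_i^*)$, raising $\lambda_i^{k+1}$ to $P(\varepsilon)$ does not increase $B_i$. Therefore (8) holds with $\varepsilon m$ added to its last member.

The rest of the proof of Theorem 2 now bounds $\mu^K$ by the right side of (6) plus $\varepsilon m$. Also $\sum H(u_i^*)\le\Phi(x)+\varepsilon m$ and $f_i\le H(v_i)$. Hence

$$\Phi(x^K)-\Phi(x)\le m\left[2\varepsilon+\frac{2Ve^V}{K+1}+\frac{3e^V}{\sqrt K}\right].$$

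Here $V$ depends only on $g$ and $\varepsilon$, and it remains to take $K$ large. ∎

**5.** We turn to transformations with a convex corner.

**Theorem 5.** *Let $g$ be admissible and have a convex corner. There are constants $d,\varepsilon_0>0$, depending only on $g$, such that the following holds for every $m$.*

*A) Every deterministic procedure with $k\le dm-1$ steps has error at least $\varepsilon_0m$ on some problem with $m$ terms.*

*B) Let a randomized procedure with $k$ steps use only weights with $\max c_i\le W\min c_i$. Then on some problem with $m$ terms its error is at least $\varepsilon_0m$ with probability at least $1-(k+1)e^{-2d^2m/W}$.*

*Proof.* Let the corner be at $\alpha_0$. Form the objects of Section 2 on an interval $[a,1]$ with $a<\alpha_0$, and put $u_0=\psi(\alpha_0)$. The one-sided derivatives of $G$ at $u_0$ satisfy $0<G'_-<G'_+$. Since $dP$ has an atom at $\alpha_0$, the measure $dN$ has none there. So $H$ is differentiable at $u_0$. Put

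$$\theta=\frac{G'_-}{G'_-+G'_+}<\frac12,\qquad d=\frac13\Big(\frac12-\theta\Big).$$

As $\Delta\downarrow0$,

$$H(u_0)-(\theta+2d)H(u_0+\Delta)-(1-\theta-2d)H(u_0-\Delta)=2dH'(u_0)\Delta+o(\Delta).$$

Fix $\Delta>0$ with $u_0\pm\Delta\in J$ for which the left side is positive, and call its value $\varepsilon_0$.

On the cube $[-\Delta,\Delta]^m$ let $f_i(x)=H(u_0+x_i)$. Both $f_i$ and $g(f_i)=G(u_0+x_i)$ are convex. For $S\subset\{1,\dots,m\}$ let $z_i=\Delta$ if $i\in S$, and $z_i=-\Delta$ otherwise. Let $D$ be the segment $[0,z]$, and let $x^0=0$. By the choice of $\Delta$,

$$|S|\le(\theta+2d)m\quad\Longrightarrow\quad\Phi(0)-\Phi(z)\ge\varepsilon_0m. \tag{11}$$

The right derivative of the convex function $\sum c_iG(u_0+tz_i)$ at $t=0$ equals

$$\Delta\,(G'_-+G'_+)\Big(\sum_{i\in S}c_i-\theta\sum_{i=1}^mc_i\Big).$$

Consequently

$$\sum_{i\in S}c_i>\theta\sum_{i=1}^mc_i\quad\Longrightarrow\quad\xi=0\text{ is the only solution of (2)}. \tag{12}$$

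A) Let $c^1,\dots,c^k$ be the weights which the procedure chooses when every answer is $0$. Consider the polytope of all $y\in[0,1]^m$ such that

$$\sum_iy_i=(\theta+d)m,\qquad\sum_ic_i^jy_i=(\theta+d)\sum_ic_i^j,\quad j=1,\dots,k .$$

It contains the constant vector $\theta+d$, so it has a vertex $y$. As in the rounding argument of Beck and Fiala [3], at most $k+1$ coordinates of $y$ lie strictly between $0$ and $1$. Otherwise these coordinates could be moved in two opposite directions without violating the $k+1$ equations.

Let $S=\{i: y_i>0\}$. Then $|S|\le(\theta+d)m+k+1\le(\theta+2d)m$. Also $\sum_{i\in S}c_i^j\ge\sum_ic_i^jy_i$, so each $c^j$ satisfies the hypothesis of (12). On this problem every answer is indeed $0$. The procedure must therefore name $0$, and (11) applies.

B) Put each index in $S$ independently with probability $\theta+d$. Fix the random choices of the procedure and define $c^1,\dots,c^k$ as before. These vectors do not depend on $S$.

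Hoeffding's inequality [8] states that a sum of independent variables with values in $[0,c_i]$ deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/\sum c_i^2)$. Here $\sum c_i^2\le W(\sum c_i)^2/m$. So for each $c^j$ the hypothesis of (12) fails with probability at most $e^{-2d^2m/W}$. The hypothesis of (11) fails with probability at most $e^{-2d^2m}$. Outside these $k+1$ events the error is at least $\varepsilon_0m$. Averaging over the random choices of the procedure, and then selecting $S$, we obtain B). ∎

Theorems 4 and 5 together answer the question of Section 1.

**Corollary 6.** *For an admissible $g$ the following are equivalent.*

*i) For every $\varepsilon>0$ some deterministic procedure solves all problems (1) with error at most $\varepsilon m$, in a number of steps depending only on $g$ and $\varepsilon$.*

*ii) The function $g$ has no convex corner in $(0,1)$.*

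*Example 1.* Let $f_i(x)=h(|A_ix-b_i|)\le1$ on $D$, where $h$ is convex and strictly increasing on $[0,\infty)$ and $h(0)=0$. With $g=(h^{-1})^2$, a step is a weighted least squares problem on $D$. The function $\ln g'=\ln(2h^{-1})+\ln(h^{-1})'$ is a continuous increasing function plus a nonincreasing one. Thus $g$ is admissible and has no convex corner, whatever $h$ may be. For $h(r)=r+r^4$ this $g$ is neither convex nor concave.

*Example 2.* Let $g(\alpha)=\max\{\alpha,\,2\alpha-\frac12\}$. In the proof of Theorem 5 we can take $a=0$ and $\Delta=\frac12$, which gives $d=\varepsilon_0=\frac1{18}$. Thus any deterministic procedure can be held at error $m/18$ for $m/18-1$ steps.

Now round off the corner on an arbitrarily short interval, so that $g$ becomes convex and $C^1$. Then $V=\ln2$ and $\omega_i=0$, so the error of (5) is less than $3m/(k+1)$, however short the interval. Exact minimization matters here, since (5) reads the slope of $g$ at $f_i(\xi^k)$.

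**6.** We first show that the orders in Theorem 2 cannot be improved in general. The proof adapts the sparsity argument known for linear minimization oracles [9], [10].

**Theorem 7.** *Let $g$ be regular on $[a,b]$ and concave on $H([u_0-\Delta,u_0+\Delta])$, where $u_0\pm\Delta\in J$. Put*

$$\chi(t)=\tfrac12[H(u_0+t)+H(u_0-t)]-H(u_0).$$

*For every $k$ there are a number $m$, a problem with $g_1=\dots=g_m=g$, and a choice of minimizers in (2), such that every procedure with $k$ steps has error at least $\frac m2\,\chi\big(\Delta/\sqrt{3(k+1)}\big)$.*

*Proof.* We may assume that this bound is positive. Let $m=2^M$, and index the coordinates by the sign vectors $s\in\{-1,1\}^M$. Put $f_s(x)=H(u_0+x_s)$ and $z^j_s=\Delta s_j$. Let $D$ be the convex hull of $z^1,\dots,z^M$, and let $x^0=z^1$.

By the concavity assumption, $G$ is affine on $[u_0-\Delta,u_0+\Delta]$. So each step can be answered by one of the $z^j$. The final point is then $x=\sum\beta_jz^j$, with at most $k+1$ nonzero coefficients. Let $X=\sum\beta_js_j$, and let $E$ denote the average over $s$. By symmetry,

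$$\Phi(x)/m=H(u_0)+E\chi(\Delta|X|).$$

We have $EX^2\ge1/(k+1)$ and $EX^4\le3(EX^2)^2$. Hölder's inequality then gives

$$E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}\ge1/\sqrt{3(k+1)}.$$

Since $\chi$ is convex and nondecreasing on $[0,\Delta]$, it follows that $E\chi(\Delta|X|)\ge\chi\big(\Delta/\sqrt{3(k+1)}\big)$. For the feasible point with all $\beta_j=1/M$, the same average tends to $0$ as $M\to\infty$. A large $M$ completes the proof. ∎

If $g\in C^2[a,b]$, $g'>0$ and $g$ is not convex, we can choose $u_0$ and $\Delta$ so that $\chi(t)\ge ct^2$ with $c>0$. For every such $g$, the best error bound valid for all $m$ therefore has the exact order $m/k$, and (5) attains it. If $g$ is regular and concave and has a corner, we can arrange that $\chi(t)\ge c|t|$. The exact order is then $m/\sqrt k$.

Finally, one may ask whether the separate treatment of $P$ and $N$ in (5) is needed. The direct way to combine the procedures of [6] is to keep their weights and use an exact line search:

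$$\xi^k\in\operatorname{Arg}\min_{x\in D}\sum_{i=1}^m\frac{g_i(f_i(x))}{g_i'(f_i(x^k))},\qquad x^{k+1}\in\operatorname{Arg}\min_{x\in[x^k,\xi^k]}\Phi(x). \tag{13}$$

**Theorem 8.** *Assume (4), and let the functions $\ln g_i'$ be Lipschitz. Let $\mu^k$ be the error of (13) after $k$ steps.*

*A) We have $\mu^k=O(k^{-1/3})$.*

*B) The exponent $1/3$ cannot be increased, even for $m=4$, $g_1=g_2=\ln\alpha$ and $g_3=g_4=\alpha^2$.*

*Proof of A).* The derivatives $H_i'$ and $G_i'$ are Lipschitz. Put $c_i=1/g_i'(f_i(x^k))$ and $p_i=H_i'(v_i(x^k))=c_iG_i'(v_i(x^k))$. Compare $\xi^k$ with $x^k+s(x-x^k)$, where $x\in D$ and $s\in[0,1]$. For a sufficiently large constant $C>\mu^0$, independent of $k$,

$$\sum p_i(v_i(\xi^k)-v_i(x^k))\le\sum c_i\big[G_i(v_i(\xi^k))-G_i(v_i(x^k))\big]\le s(\Phi(x)-\Phi(x^k))+Cs^2 .$$

Minimizing over $x$ and $s$, we see that the left side is at most $-(\mu^k)^2/(4C)$. Therefore

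$$\mu^{k+1}\le\mu^k+\min_{t\in[0,1]}\Big[-\frac{t(\mu^k)^2}{4C}+Ct^2\Big]=\mu^k-\frac{(\mu^k)^4}{64C^3}.$$

So, as long as the error is positive, $(\mu^k)^{-3}$ increases by at least $3/(64C^3)$ at each step.

*Proof of B).* Fix an integer $r\ge3$ and a number $s_0>0$ with $3r^2s_0^{r-2}\le\frac12$. For $(s,t)\in D=[0,s_0]\times[-1,1]$ let

$$3f_1=e^t,\qquad3f_2=e^{-t},\qquad3f_3=2+s,\qquad3f_4=2-s+s^r .$$

All the hypotheses hold with $[a,b]=[\frac19,1]$. The common factor $3$ does not affect (13), and we omit it. Then $\Phi=4+2\cosh t+s^r$. Write $x^k=(s_k,t_k)$ and take $t_0=\frac12$.

Suppose that $s_k>0$ and $t_k\ne0$. The weighted function in (13) equals $2t\sinh t_k+\phi(s)$, where $\phi'(s_k)=rs_k^{r-1}$ and $\phi''\ge\frac13$. Hence

$$\xi^k=(s_k-d_k,\,-\operatorname{sign}t_k),\qquad0<d_k\le3rs_k^{r-1}\le s_k/2 .$$

The derivative of $\Phi$ along $[x^k,\xi^k]$ at the point $(s,t)$ is

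$$-2(1+|t_k|)\operatorname{sign}(t_k)\sinh t-rs^{r-1}d_k .$$

It is still negative when $t$ reaches $0$, and it is positive at $\xi^k$. Thus $t_kt_{k+1}<0$ and $s_k/2\le s_{k+1}\le s_k$, so the supposition holds for all $k$. The derivative vanishes at $x^{k+1}$, which gives $2|t_{k+1}|\le3r^2s_k^{2r-2}$.

For $k\ge1$ the fraction of the segment covered is therefore at most

$$|t_k|+|t_{k+1}|\le3r^2(2s_k)^{2r-2}.$$

It follows that $s_k-s_{k+1}\le As_k^{3r-3}$, with $A$ depending only on $r$. Together with $s_{k+1}\ge s_k/2$, this shows that the increments of $s_k^{-(3r-4)}$ are bounded. Hence $\mu^k\ge s_k^r\ge c\,k^{-r/(3r-4)}$ for some $c>0$. The exponent $r/(3r-4)$ tends to $1/3$ as $r\to\infty$. ∎

On the problems of Theorem 8 the procedure (5) has error $O(1/k)$.

*Remark.* We do not know whether a randomized procedure with unbounded ratios of weights can overcome a convex corner. We make no claim that (6) is optimal for convex $g$. Our upper bounds use the convexity of each term, whereas Theorem 1 of [6] assumes only the convexity of the sum.
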